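# Recognizing Perfect Bayesian Equilibria, with Application to Regret Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Game solvers produce strategies, whereas a perfect Bayesian equilibrium (PBE) also specifies beliefs. We ask which strategy profiles can be given beliefs that make them a PBE in Bonanno's AGM-consistent sense. For sequential equilibrium, this problem is ∃ℝ-complete with three players. We show that for PBE it can be solved in polynomial time with any number of players.

The same analysis determines where regret minimization can converge. If regret is counted per visit to an information set, every limit of no-regret play with persistent exploration is a PBE. If the vanishing noise may also depend on the node, the limits are exactly the PBE, with Bayes' rule imposed in its strongest form. Counterfactual weights give exactly the sequential equilibria of two-player games. The unweighted regret used by the PBE-CFR algorithm guarantees neither concept, and its limits are NP-hard to recognize. We also show that PBE-CFR fails to approach Nash equilibrium in a zero-sum variant of rock-paper-scissors.

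## 1 Introduction

A Nash equilibrium of an extensive-form game (EFG) may prescribe poor play at information sets that it never reaches. Belief-based refinements address this by pairing strategies with beliefs and requiring optimal play everywhere. They differ in which beliefs they permit. The *sequential equilibrium* (SE) of Kreps and Wilson [13] permits limits of Bayesian beliefs under independent trembles. Bonanno's *perfect Bayesian equilibrium* (PBE) [3, 4] asks instead for one plausibility order on histories, together with Bayes' rule.

Konicki, Chakraborty, and Wellman [12] recently made this PBE a computational target. They give procedures for checking a proposed assessment. They also propose PBE-CFR, which adapts counterfactual regret minimization (CFR) [20] by removing its reach weights. PBE-CFR averages its strategies and attaches beliefs by a fixed rule: off the path of play, beliefs are uniform over the most plausible nodes. This rule ignores payoffs, so it can miss beliefs that would justify a profile. That suggests our question:

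> *Given a strategy profile, is there a belief system that makes it a PBE, and can one be found efficiently?*

There are exponentially many plausibility orders, and beliefs at different information sets constrain one another. Results for neighboring concepts are discouraging. With three players, recognizing the strategy profiles of sequential, quasi-perfect, or trembling-hand perfect equilibria is NP-hard [10], and indeed complete for the existential theory of the reals [9]. We show that PBE escapes this hardness.

### 1.1 Our Contributions

- We give a polynomial-time algorithm that completes a profile to a PBE whenever this is possible, for any number of players (Theorem 4.1). It also finds the beliefs of least worst-case regret, to any precision, and yields a characterization of PBE that does not mention beliefs (Theorem 4.6).
- We determine exactly which profiles are limits of no-regret play under reach weights and under counterfactual weights (Theorem 5.2). Among power weightings, only reach weights always lead to PBE. No weighting always leads to SE (Theorem 5.6).
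- For the unweighted regret of PBE-CFR, we show that limits need not be PBE and are NP-hard to recognize (Theorem 5.7). We also give a counterexample to the zero-sum convergence theorem of [12] (Theorem 5.8).

### 1.2 Further Related Work

The closest algorithmic work is by Gatti, Gilli, and Panozzo [6, 7]. They verify SE in polynomial time when beliefs are supplied, and they recognize quasi-perfect and sequential equilibrium profiles of *two-player* games by linear programming. We recover their two-player SE result as a special case and do not claim it as new. Graf et al. [8] compute SE symbolically.

Several of our tools have precedents. Assigning ranks greedily follows Pearl's System Z [18]. Representing limits of probabilities by ranked layers is due to Myerson [17], whose codominated actions resemble our certificates. Streufert [19] studies plausibility by treating nodes as sets of actions.

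Fudenberg and Kreps [5] and Hendon et al. [11] connect belief-based learning to SE. Morrill et al. [15, 16] study reach-weighted regret and the rationality of correlated play. To our knowledge, neither the recognition of Bonanno's PBE from strategies nor its relation to limits of no-regret play has been settled before.

## 2 Technical Preliminaries

Let $G$ be a finite EFG with perfect recall, given as a tree $H$ with nonterminal nodes $D$ and depth $d$. Nature's probabilities are positive, and each chance node is its own information set. Distinct information sets have disjoint action sets. A behavioral profile $\sigma$ specifies play at every information set. In computational statements, all data are rational.

Write $r(h\mid x,\sigma)$ for the product of the edge probabilities from $x$ to $h$, and set it to zero if $x$ is not a prefix of $h$. We omit $x$ when it is the root. This product factors as $r_j\,r_{-j}$, with Nature included in $r_{-j}$. For an information set $I$ of player $j$, let $r_j(I,\sigma)$ be the common value of $r_j$ on $I$. Let $r(I,\sigma)$ and $r_{-j}(I,\sigma)$ be the sums over $I$.

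Player $j$'s expected utility from $h$ is $U_j(\sigma\mid h)=\sum_z r(z\mid h,\sigma)u_j(z)$, summed over leaves. The **gain** of a pure strategy $\pi$ of the player $j$ who moves at $h$ is
$$g(h,\pi)=U_j(\pi,\sigma_{-j}\mid h)-U_j(\sigma\mid h).$$
A belief system $\mu$ gives a distribution on each information set. The **believed regret** of $(\sigma,\mu)$ at a player's information set $I$ is $\max_\pi\sum_{h\in I}\mu(h\mid I)g(h,\pi)$. The assessment is **$\varepsilon$-rational** if all these regrets are at most $\varepsilon$, and **sequentially rational** if it is $0$-rational. We check all continuation strategies and do not assume a one-shot deviation principle.

A fully mixed profile $\tau$ has Bayesian beliefs $\mu^\tau$. An SE is a sequentially rational limit of assessments $(\tau,\mu^\tau)$.

### 2.1 Perfect Bayesian Equilibrium

**Definition 2.1 (AGM-consistency [3]).** An assessment is **AGM-consistent** if some total preorder $\precsim$ on $H$ satisfies the following:

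- $h\sim ha$ for each edge of positive probability, and $h\prec ha$ for every other edge.
- $\mu(h\mid I)>0$ if and only if $h\precsim h'$ for all $h'\in I$.

Bayes' rule can be imposed in more than one way, and we cover three. Let $D^+$ be the set of nodes with positive belief.

**Definition 2.2 (PBE).** A sequentially rational, AGM-consistent assessment is:

- a **path PBE** if Bayes' rule holds at every reachable information set;
- a **prefix PBE** if there is $\nu:D^+\to(0,\infty)$ such that $\mu(\cdot\mid I)\propto\nu$ on each $I\cap D^+$, and $\nu(h')=\nu(h)\,r(h'\mid h,\sigma)$ whenever $h,h'\in D^+$ and $r(h'\mid h,\sigma)>0$;
- a **block PBE** if such a $\nu$ extends to a positive function on $D$ that obeys the same product rule.

The path form is the definition stated in [12]. The prefix form is Bonanno's [4], with his densities on plausibility classes merged into one function. The block form is the prefix form after a one-outcome chance move is inserted below every action. Each form implies those listed before it. A **PBE profile** is the strategy part of a PBE, and likewise for SE.

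### 2.2 Consistency Schemes

Fix $\sigma$, and call an action a **mistake** if $\sigma$ gives it probability zero. Let $c(h)>0$ be the product of the *positive* edge probabilities on the path to $h$.

**Definition 2.3 (Scheme).** A **scheme** consists of a finite poset $L$ of labels, a map $\ell:D\to L$, and a set of **ties**, which are pairs of nodes with equal labels. A **ranking** is a strictly increasing map $\rho:L\to\{0,1,\dots\}$. A node is **leading** if its label has least rank within its information set.

Beliefs $\mu$ are **consistent** with the scheme if there are a ranking and positive weights $v$ on the leading nodes such that:

- tied leading nodes have equal weights;
- $\mu(h\mid I)\propto c(h)v(h)$ on the leading nodes of $I$, and $\mu$ is zero elsewhere.

A scheme is **fully tied** if all pairs with equal labels are tied. In that case $v=m\circ\ell$ for some $m:L\to(0,\infty)$. We use three fully tied schemes, whose labels are sets ordered by inclusion.

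| Scheme | Label of $h$ |
|---|---|
| Edge | the zero-probability edges on the path to $h$ |
| Action | the mistakes on the path to $h$ |
| Counterfactual | the mistakes on that path by players other than the mover at $h$ |

In each case $L$ is the set of labels that occur, including those of leaves in the edge scheme. Thus $|L|\le|H|$.

**Lemma 2.4.** *The belief conditions of a block PBE are equivalent to consistency with the edge scheme. The same holds for prefix PBE if we keep only the ties between a node and its prefixes, and for path PBE if we keep only the ties between nodes labeled $\emptyset$.*

All omitted proofs appear in Appendix B.

**Example 2.5.** Given a graph $F$ and $\theta\in(0,1)$, define a zero-sum game $G(F,\theta)$. Player 1 either stays out and receives $1$, or names a vertex $x$. Nature then draws a uniform vertex $y$. If $x$ is neither $y$ nor a neighbor of $y$, the game ends with payoff $0$. Otherwise player 2 sees only $y$. She may pass for $0$ or bet for $\mathbf 1[x=y]-\theta$.

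Let $\sigma$ stay out and always bet. Player 2's believed regret on seeing $y$ is $(\theta-\mu_y)^+$, where $\mu_y$ is her belief that $x=y$.

If every $\mu_y$ is positive, adjacent vertices have equal rank. In the prefix and block forms, weights depend only on $x$, so
$$\mu_y=\frac{m_y}{m_y+\sum_{x\text{ adjacent to }y}m_x}.$$
By the Collatz–Wielandt formula, the largest possible value of $\min_y\mu_y$ is $1/(1+\Lambda)$, where $\Lambda$ is the spectral radius of $F$. The least attainable worst-case regret is therefore
$$\Bigl(\theta-\frac1{1+\Lambda}\Bigr)^+.\tag{1}$$
For a star with four leaves and $\theta=1/3$, the profile is a PBE profile. Beliefs that are uniform on the most plausible nodes leave regret at least $2/15$.

## 3 Algorithm for Finding Beliefs

The algorithm ranks labels from most to least plausible. Let $S$ be the set of labels ranked so far. An information set is **open** if none of its nodes has a label in $S$. Its nodes are then also called open.

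For $X\subseteq L\setminus S$, let $K(S,X)$ be the cone of vectors $v\ge0$, indexed by open nodes, such that:

1. $v(h)=0$ whenever $\ell(h)\notin X$;
2. $v(h)=v(h')$ for tied open nodes;
3. for every open information set $I$ of a player and every pure strategy $\pi$ of that player,
$$\sum_{h\in I}c(h)v(h)\bigl(g(h,\pi)-\varepsilon\bigr)\le0.\tag{2}$$

**Algorithm 3.1: CompleteBeliefs**

```
Require: game G, profile σ, scheme, tolerance ε ≥ 0
 1  S ← ∅;  k ← 0
 2  while S ≠ L do
 3      X ← the minimal elements of L \ S
 4      repeat
 5          v ← a vector of largest support in K(S, X)
 6          delete from X the label of every open node h with v(h) = 0
 7      until X is unchanged
 8      if X = ∅ then return FAIL
 9      give rank k to every label in X
10      for each open I containing a node with label in X do
11          set μ(h | I) proportional to c(h) v(h)
12      S ← S ∪ X;  k ← k + 1
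13  return μ
```

The algorithm never backtracks. Once an information set receives its belief, less plausible nodes cannot affect that belief. Ranking more labels early therefore only removes constraints from later stages.

## 4 Theoretical Results

**Theorem 4.1.** *For any number of players and any scheme, Algorithm 3.1 runs in polynomial time. It returns consistent beliefs that make $\sigma$ $\varepsilon$-rational if such beliefs exist, and fails otherwise. Its ranking is pointwise least among all rankings that support such beliefs.*

The proof uses three lemmas. The first handles the exponentially many constraints (2).

**Lemma 4.2.** *The cone $K(S,X)$ has a vector whose support contains the supports of all the others. One can be computed by a linear program of polynomial size.*

Call a set $Y$ of minimal elements of $L\setminus S$ **admissible** if some vector in $K(S,Y)$ is positive on every open node with label in $Y$.

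**Lemma 4.3.** *Lines 4–7 end with an admissible set that contains every admissible set.*

**Lemma 4.4.** *Suppose that $\rho$ supports consistent beliefs under which $\sigma$ is $\varepsilon$-rational. For every $S\subsetneq L$, the labels of least $\rho$-rank in $L\setminus S$ form an admissible set.*

Combining Theorem 4.1 with Lemma 2.4, and bisecting on $\varepsilon$, answers our question.

**Corollary 4.5.** *For each of the three forms and any number of players, PBE profiles can be recognized and completed with rational beliefs in polynomial time. For an arbitrary profile, consistent beliefs whose worst-case believed regret is within $\delta$ of the infimum can be found in time polynomial in the input size and $\log(1/\delta)$.*

For the block form, failure has a simple explanation. An **entry set** is a nonempty set $C$ of nodes, none a prefix of another. An information set lies **below** $C$ if each of its nodes has a prefix in $C$.

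**Theorem 4.6.** *A profile is not a block PBE profile if and only if there are an entry set $C$ and stakes $\lambda(I,\pi)\ge0$, indexed by players' information sets below $C$ and pure strategies of their owners, such that*
$$\sum_{I,\pi}\lambda(I,\pi)\sum_{h\in I}r(h\mid x,\sigma)\,g(h,\pi)>0\qquad\text{for every }x\in C.\tag{3}$$

Players below $C$ know that play passed through $C$, though perhaps not through which node. Condition (3) gives them deviations whose weighted gain is positive whichever node it was. When $C$ consists of the root of a subgame, this is a failure of subgame perfection.

## 5 Application to Regret Minimization

### 5.1 Setup

A **weighting** assigns a number $w(I,\tau)>0$ to each player's information set $I$ and each fully mixed profile $\tau$. For a sequence of such profiles $\sigma^t$, with gains $g^t$, define
$$R_w^T(I)=\max_\pi\frac{\sum_{t\le T}w(I,\sigma^t)\sum_{h\in I}\mu^{\sigma^t}(h\mid I)\,g^t(h,\pi)}{\sum_{t\le T}w(I,\sigma^t)}.$$
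There are three standard choices:

- **Reach** weights $w=r(I,\tau)$ measure regret per visit.
- **Counterfactual** weights $w=r_{-j}(I,\tau)$ are those of CFR.
- **Uniform** weights $w=1$ give the full believed regret of [12].

**Definition 5.1.** A profile $\sigma$ is a **$w$-limit** if there are fully mixed profiles $\sigma^t\to\sigma$ such that, for all $h$ and $I$,
$$\sum_t r(h,\sigma^t)=\infty,\qquad\sum_t w(I,\sigma^t)=\infty,\qquad\limsup_T R_w^T(I)\le0.$$
It is a **noisy reach limit** if this holds for reach weights when $\sigma^t$ may use different distributions at different nodes of an information set, all converging to the one prescribed by $\sigma$.

### 5.2 Limits of No-Regret Play

Beliefs off the path can oscillate forever even when strategies converge. Our schemes describe exactly what survives when those beliefs are averaged.

**Theorem 5.2.** *In every game:*

1. *The noisy reach limits are exactly the block PBE profiles.*
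2. *The reach limits are exactly the profiles that are sequentially rational under some beliefs consistent with the action scheme. In particular, they are block PBE profiles.*
3. *The counterfactual limits are exactly the profiles that are sequentially rational under some beliefs consistent with the counterfactual scheme. With two players, these are exactly the SE profiles.*

*All three sets can be recognized in polynomial time.*

A **batch** is a finite family of fully mixed profiles $\tau^i$ with positive frequencies $f_i$. Its **pooled belief** at $I$ is the average of the beliefs $\mu^{\tau^i}(\cdot\mid I)$ with weights $f_i\,w(I,\tau^i)$. The proof rests on two lemmas, the first of which also applies to noisy profiles.

**Lemma 5.3.** *(a) If $(\sigma^t)$ witnesses that $\sigma$ is a $w$-limit, then $\sigma$ is sequentially rational under every limit point of the pooled beliefs of $\sigma^1,\dots,\sigma^T$, taken with equal frequencies.*

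*(b) Suppose that a sequence of batches has profiles converging uniformly to $\sigma$ and pooled beliefs converging to $\mu$. If $(\sigma,\mu)$ is sequentially rational, then $\sigma$ is a $w$-limit.*

**Lemma 5.4 (cf. [17]).** *In a fully tied scheme, let $m^k:L\to(0,\infty)$ satisfy $m^k(l')/m^k(l)\to0$ whenever $l<l'$. Then every limit point of the beliefs proportional to $c(h)\,m^k(\ell(h))$ is consistent.*

The regret conditions can be met by a concrete procedure. Appendix A describes Reach-CFR, which adds vanishing exploration to time-selection regret matching [2, 16].

**Proposition 5.5.** *If the iterates of Reach-CFR converge, their limit is both a reach limit and a counterfactual limit. It is therefore a block PBE profile, and an SE profile if there are two players.*

**Theorem 5.6.** *(a) Let $w=r_j(I,\tau)^\alpha\,r_{-j}(I,\tau)^\beta$. Every $w$-limit of every game is a prefix PBE profile if and only if $\alpha=\beta=1$.*

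*(b) There is a three-player game with a profile that is a $w$-limit for every weighting $w$ but is not an SE profile.*

Part (b) supports the choice of PBE, rather than SE, as the target for regret minimization. Part (a) shows that removing the reach weights loses this guarantee.

### 5.3 Unweighted Regret and PBE-CFR

Let $\chi_f(F)$ be the fractional chromatic number of $F$. Thus $1/\chi_f(F)$ is the largest $\theta$ for which some random independent set contains every vertex with probability at least $\theta$.

**Theorem 5.7.** *(a) The profile of Example 2.5 is a uniform limit if and only if $\chi_f(F)\le1/\theta$. Recognizing uniform limits is therefore NP-hard, even in two-player zero-sum games in which each player moves at most once.*

*(b) In some such game, a uniform limit is not even a path PBE profile.*

The gap can be large. For $F=K_{k,k}$ and $\theta=1/2$, the profile is a uniform limit. Yet by (1), all beliefs allowed by Bonanno's definition leave regret at least $1/2-1/(k+1)$.

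Theorem 5.7 concerns arbitrary sequences with no believed regret. Our last result concerns PBE-CFR itself, as defined by the regret formula in [12, Section 3]. It runs simultaneous regret matching on immediate believed regrets from a uniform start and outputs the unweighted average strategy.

Consider rock-paper-scissors with payoffs $0,\pm1$ and one change. A fair coin decides who moves first, and if the first mover plays rock, the game ends immediately in a draw. A player who is asked to move sees neither the coin nor the opponent's action. Each player therefore has one information set.

**Theorem 5.8.** *In this zero-sum game, each player can gain at least $1/588-o(1)$ by deviating from the output of PBE-CFR after $T$ iterations, as $T\to\infty$.*

Both information sets are always reached with probability at least $1/2$, so no rule for off-path beliefs can repair the output. The step that fails in [12, Section 4] is the bound on the regret of the average profile by the average of the regrets.

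## 6 Discussion

PBE profiles can be recognized efficiently for any number of players, and in block form they are exactly the limits of noisy play with no regret per visit. SE shares neither property, the first unless P = NP. Algorithm 3.1 can follow any solver, including a meta-strategy solver in empirical game-theoretic analysis, to supply the best beliefs for its output.

Our limit theorems say where play can converge. They do not assert that Reach-CFR converges, and they do not cover averages of cycling iterates. It remains to be tested whether optimized beliefs improve strategy exploration in practice.

# Technical Appendices

## A Description of Reach-CFR

At an information set $J$ of player $j$, a **selector** $s$ is either the constant $s^t=1$, or $s^t=r_j(I,\sigma^t)$ for an information set $I$ of $j$ that equals or precedes $J$. The algorithm keeps regrets $Q(s,J,a)$, initially zero. Let $\gamma_t=t^{-1/(3d)}$. Round $t$ has three steps.

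1. Visit each player's information sets in order of precedence. Set $\hat\sigma^t(a\mid J)\propto\sum_s s^t\,Q(s,J,a)^+$, using the uniform distribution if all these sums vanish. Play $\sigma^t=(1-\gamma_t)\hat\sigma^t+\gamma_t\cdot\text{uniform}$ at $J$.
2. Compute $q^t(J,a)=\sum_{h\in J}r_{-j}(h,\sigma^t)\,U_j(\sigma^t\mid ha)$.
3. Add $s^t\bigl(q^t(J,a)-\sum_b\hat\sigma^t(b\mid J)\,q^t(J,b)\bigr)$ to $Q(s,J,a)$.

## B Omitted Proofs

We twice use the standard regret-matching bound. If bounded increments $\Delta^t=Q^t-Q^{t-1}$ are orthogonal to $(Q^{t-1})^+$, then $\|(Q^t)^+\|^2\le\|(Q^{t-1})^+\|^2+\|\Delta^t\|^2$. Hence $\|(Q^T)^+\|=O(\sqrt T)$.

### B.1 Proof of Lemma 2.4

The positive-probability edges split $H$ into subtrees, which we call **blocks**. Two nodes have the same edge label exactly when they share a block, and inclusion of labels is ancestry of blocks. The preorders satisfying the first condition of Definition 2.1 are therefore exactly those induced by rankings. The second condition says that $D^+$ is the set of leading nodes.

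If $r(h'\mid h,\sigma)>0$, it equals $c(h')/c(h)$. With $\nu=cv$, the product rule thus reads $v(h')=v(h)$. This proves the prefix case. Imposed on all of $D$, the rule says that $v$ is constant on each block, because the top node of a block is a prefix of all its nodes. This proves the block case.

For the path case, the leading nodes of a reachable information set are those labeled $\emptyset$, where $c(h)=r(h,\sigma)$. Equal weights on them give Bayes' rule. Conversely, given Bayes' rule, take $v=1$ on these nodes and $v=\mu/c$ on all other leading nodes. ∎

### B.2 Proofs of Lemmas 4.2–4.4 and Theorem 4.1

*Lemma 4.2.* Fix an open information set $I$ of player $j$. Introduce a variable $y_J$ for each information set $J$ of $j$ that equals or follows $I$. For each action $a$ at $J$, require
$$y_J\ge\sum_{J'}y_{J'}+\sum_{h\in I}c(h)v(h)\sum_z r_{-j}(z\mid h,\sigma)\,u_j(z).$$
Here $J'$ and $z$ range over $j$'s information sets and the leaves at which $j$'s most recent action is $a$.

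By perfect recall and backward induction, the least feasible $y_I$ is $\max_\pi\sum_{h\in I}c(h)v(h)\,U_j(\pi,\sigma_{-j}\mid h)$. So (2) holds at $I$ exactly when these inequalities are feasible together with
$$y_I\le\sum_{h\in I}c(h)v(h)\bigl(U_j(\sigma\mid h)+\varepsilon\bigr).$$
Using separate variables for each $I$ gives a polynomial-size description of $K(S,X)$.

The cone is closed under addition and positive scaling. A largest support therefore exists, and every maximizer of $\sum_h\min\{1,v(h)\}$ has that support. This maximization is a linear program. ∎

*Lemma 4.3.* Let $Y$ be admissible. Initially $Y\subseteq X$. While this holds, the witness for $Y$ lies in $K(S,X)$. The vector in line 5 is then positive on all open nodes labeled in $Y$, so no label of $Y$ is deleted. When the loop stops, that vector witnesses that $X$ is admissible. ∎

*Lemma 4.4.* Let $v$ be the weights that accompany $\rho$, and let $\mu$ be the resulting beliefs. Let $Y$ be the set of labels of least rank $k$ in $L\setminus S$. They are minimal in $L\setminus S$ because $\rho$ is strictly increasing.

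All nodes of an open information set have rank at least $k$. If it contains a node labeled in $Y$, its leading nodes are exactly those labeled in $Y$. Define $v'=v$ on open nodes labeled in $Y$, and $v'=0$ on other open nodes.

Tied open nodes share a label, so either both get zero or both are leading and get equal weights. On each open $I$, the vector $cv'$ is zero or a positive multiple of $\mu(\cdot\mid I)$, so (2) holds. Thus $v'$ witnesses admissibility. ∎

*Theorem 4.1.* There are at most $|L|$ stages, each solving at most $|L|+1$ linear programs. Their coefficients come from the input and not from earlier solutions, so the total time is polynomial.

Suppose the algorithm returns $\mu$. Each label is ranked after all smaller labels, so the ranks are strictly increasing. Each information set receives its belief at the first stage that ranks one of its labels. At that stage $v$ is positive exactly on its leading nodes, and (2) bounds its believed regret by $\varepsilon$. Tied leading nodes share a label, so they are open and receive equal weights at the same stage. Thus $\mu$ has the required properties.

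Conversely, suppose that some ranking $\rho$ supports suitable beliefs. By Lemmas 4.3 and 4.4, every stage ranks all remaining labels of least $\rho$-rank, so the algorithm does not fail. By induction, every label of $\rho$-rank at most $k$ has been ranked by the end of stage $k$. This gives pointwise minimality. ∎

### B.3 Proof of Theorem 4.6

Suppose that (3) holds and that $(\rho,m)$ supports a block PBE $(\sigma,\mu)$. Let $C_0$ consist of the nodes of $C$ with least rank $k$. Multiply (3) by $c(x)m(\ell(x))$ and sum over $x\in C_0$.

A node $h$ with a prefix in $C$ has rank at least $k$. Equality holds exactly when $r(h\mid x,\sigma)>0$ for some $x\in C_0$, which is then unique. In that case
$$c(x)\,m(\ell(x))\,r(h\mid x,\sigma)=c(h)\,m(\ell(h)).$$
So on each $I$ below $C$, the coefficients of $g(\cdot,\pi)$ in the sum are a nonnegative multiple of $\mu(\cdot\mid I)$. Sequential rationality makes the sum nonpositive, a contradiction.

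Now suppose that $\sigma$ is not a block PBE profile. Then Algorithm 3.1, run on the edge scheme with $\varepsilon=0$, fails at some downward-closed set $S$. Let $C$ consist of the top nodes of the blocks that are minimal in $L\setminus S$. This is an entry set, and the open information sets are exactly those below it.

Put $M_{x,(I,\pi)}=\sum_{h\in I}r(h\mid x,\sigma)g(h,\pi)$. Suppose a distribution $p$ on $C$ had $p^\top M\le0$. The weights $m(\ell(x))=p(x)/c(x)$ would then make the labels of its support a nonempty admissible set, contradicting Lemma 4.3. Hence no such $p$ exists, and the minimax theorem gives $\lambda\ge0$ with $M\lambda>0$. ∎

### B.4 Proofs of Lemmas 5.3 and 5.4

*Lemma 5.3.* If $\sigma^t\to\sigma$, then $g^t\to g$. If the total weight at $I$ also diverges, $R_w^T(I)$ differs by $o(1)$ from the believed regret of $\sigma$ under the pooled belief of the first $T$ rounds. This proves (a).

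For (b), perturb the frequencies to be rational, preserving convergence, and clear denominators. Each batch becomes a finite list of profiles. Play list $k$ repeatedly before moving to list $k+1$. Use enough repetitions to give every node total reach at least $1$, and every information set total weight at least $k(1+W)$, where $W$ is its weight in one pass through list $k+1$.

Both sums in Definition 5.1 then diverge. Any fixed initial segment eventually has negligible weight, and so does an unfinished pass. The pooled beliefs therefore converge to $\mu$, and the first paragraph gives $\limsup_T R_w^T(I)\le0$. ∎

*Lemma 5.4.* Pass to a subsequence along which the beliefs approach the given limit point and all ratios $m^k(l)/m^k(l')$ converge in $[0,\infty]$. Group labels whose limiting ratio is finite and positive. Numbering the groups in decreasing order of magnitude gives a ranking. Let $m(l)$ be the limiting ratio of $l$ to a fixed member of its group. Then the limit belief is proportional to $c(h)m(\ell(h))$ on leading nodes and is zero elsewhere. ∎

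### B.5 Proof of Theorem 5.2

We treat the three schemes together. An **atom** is a zero-probability edge in part 1, and a mistake in parts 2 and 3. For a label $l$, let $\tau(l)$ be the product of the probabilities that $\tau$ gives to its atoms. As a fully mixed $\tau$ approaches $\sigma$,
$$w(I,\tau)\,\mu^\tau(h\mid I)=\kappa_I\,c(h)\,\tau(\ell(h))\,(1+o(1)),\tag{4}$$
with a constant $\kappa_I>0$. For reach weights, the left side is $r(h,\tau)$ and $\kappa_I=1$. For counterfactual weights, it is $r_{-j}(h,\tau)$, and $\kappa_I$ cancels player $j$'s factors in $c(h)$. Those factors are constant on $I$ by perfect recall.

*Limits have consistent beliefs.* Given a witnessing sequence, put $m^T(l)=\sum_{t\le T}\sigma^t(l)$. These sums diverge because $\sigma^t(\ell(h))\ge r(h,\sigma^t)$. If $l\subsetneq l'$, then $\sigma^t(l')/\sigma^t(l)\to0$, and so $m^T(l')/m^T(l)\to0$. By (4), the pooled beliefs are proportional to $c(h)m^T(\ell(h))(1+o(1))$. Any limit point is consistent by Lemma 5.4 and makes $\sigma$ sequentially rational by Lemma 5.3(a).

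*Consistent beliefs give limits.* Let $(\rho,m)$ induce beliefs $\mu$ under which $\sigma$ is sequentially rational. For small $\delta>0$, put $\eta=\delta^{d+1}$.

Form a batch with one profile $\tau^l$ for each label $l$. It gives probability $\delta$ to the atoms in $l$ and zero to the other atoms, and divides the remaining probability in proportion to $\sigma$. Its frequency is $m(l)\eta^{\rho(l)}\delta^{-|l|}$.

The value $\tau^{l'}(l)$ is $\delta^{|l|}$ if $l\subseteq l'$, and zero otherwise. The frequency-weighted total for $l$ is therefore
$$\sum_{l'\supseteq l}m(l')\,\eta^{\rho(l')}\,\delta^{|l|-|l'|}=m(l)\,\eta^{\rho(l)}\,(1+O(\delta)),$$
because $l'\supsetneq l$ implies $\rho(l')\ge\rho(l)+1$, and $|l'|\le d$.

By continuity, this estimate survives if the zero probabilities are replaced by small enough positive ones. By (4), the pooled beliefs then tend to $\mu$ as $\delta\to0$, and Lemma 5.3(b) applies.

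This proves the three characterizations, using Lemma 2.4 for part 1. Every reach limit is a noisy reach limit, and hence a block PBE profile. Theorem 4.1 gives polynomial-time recognition.

*Two players.* An SE profile is a counterfactual limit by Lemma 5.3(b), using batches of one profile.

Conversely, let $(\rho,m)$ induce $\mu$ in the counterfactual scheme. For a mistake $a$, let $l_a$ consist of $a$ and the same player's earlier mistakes on the way to it. This is well defined by perfect recall. With two players, the label of every player's node is $\emptyset$ or some $l_a$. The same is true of each $l_a\setminus\{a\}$.

Extend $m$ positively to the missing sets $l_a$. Extend $\rho$ to a strictly increasing real-valued function by inserting those sets one at a time. Put $m^k(l)=m(l)k^{-\rho(l)}$ and
$$\tau^k(a)=\frac{m^k(l_a)}{m^k(l_a\setminus\{a\})}\longrightarrow0,$$
and rescale the other actions in proportion to $\sigma$. The products telescope to $\tau^k(l_a)=m^k(l_a)/m^k(\emptyset)$. By (4), $(\tau^k,\mu^{\tau^k})\to(\sigma,\mu)$. So $(\sigma,\mu)$ is an SE whenever it is sequentially rational. ∎

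### B.6 Proof of Proposition 5.5

By the choice of $\hat\sigma^t$, each increment of $Q(\cdot,J,\cdot)$ is orthogonal to its previous positive part. After $T$ rounds, every $Q(s,J,a)$ is therefore at most $O(\sqrt T)$.

Fix an information set $I$ of player $j$ and a pure strategy $\pi$. Take $s^t=r_j(I,\sigma^t)$ for reach weights and $s^t=1$ for counterfactual weights. In both cases the weight is $w^t=s^t\,r_{-j}(I,\sigma^t)$. Telescoping along $\pi$ gives
$$w^t\sum_{h\in I}\mu^{\sigma^t}(h\mid I)\,g^t(h,\pi)=s^t\sum_J\Bigl(q^t(J,\pi(J))-\sum_b\sigma^t(b\mid J)\,q^t(J,b)\Bigr).$$
Here $J$ ranges over $j$'s information sets that equal or follow $I$ and are compatible with playing $\pi$ from $I$ onward.

Since $r_{-j}(J,\sigma^t)\le r_{-j}(I,\sigma^t)$, replacing $\sigma^t(b\mid J)$ by $\hat\sigma^t(b\mid J)$ changes the right side by $O(\gamma_tw^t)$. Hence
$$R_w^T(I)\le\frac{O(\sqrt T)+O\bigl(\sum_{t\le T}\gamma_tw^t\bigr)}{\sum_{t\le T}w^t}.$$
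Every node has reach $\Omega(\gamma_t^d)=\Omega(t^{-1/3})$. The sums in Definition 5.1 are thus $\Omega(T^{2/3})$, and the bound tends to zero. Theorem 5.2 gives the remaining claims. ∎

### B.7 Proof of Theorem 5.6

To **pin** a player's belief in an event $E$ at $p$, give her a final choice between payoffs $0$ and $\mathbf 1_E-p$, and let $\sigma$ mix equally. Her believed regret is then $|\mu(E)-p|/2$. In each game below, player 1 receives $1$ for staying out and at most $1$ otherwise, and $\sigma$ stays out. We apply Lemma 5.3(b) as $\delta\to0$.

*(a)* The case $\alpha=\beta=1$ follows from Theorem 5.2.

Suppose $\beta\ne1$. Player 1 has two mistakes, $a$ and $b$. Nature reports the mistake to player 2, correctly with probability $2/3$. Pool two equally frequent profiles that give $(a,b)$ the probabilities $(\delta,\delta^2)$ and $(\delta^2,\delta)$. The pooled odds of $a$ tend to $2^\beta$ after report $a$, and to $2^{-\beta}$ after report $b$.

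Pin these beliefs, so that $\sigma$ is a $w$-limit. In a prefix PBE with these supports, the two odds would be $2m_a/m_b$ and $m_a/(2m_b)$. Their ratio is $4\ne4^\beta$, so $\sigma$ is not a prefix PBE profile.

Suppose $\beta=1$ and $\alpha\ne1$. After $a$ or $b$, player 2 either stops and receives $1$, as $\sigma$ prescribes, or continues. If she continues, she moves again at an information set $J_2$, and then player 3 moves at a single information set $J_3$. Neither observes whether $a$ or $b$ occurred.

Pool two profiles that give $(a,b,\text{continue})$ the probabilities $(\delta,\delta^2,\delta)$ and $(\delta^2,\delta,\delta^2)$, with frequencies $1$ and $\delta^{-(1+\alpha)/2}$. The weight of the second relative to the first is $\delta^{(\alpha-1)/2}$ at $J_2$ and $\delta^{(1-\alpha)/2}$ at $J_3$. The pooled belief in $a$ therefore tends to $1$ at one set and to $0$ at the other.

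Pin these beliefs, so that $\sigma$ is a $w$-limit. The two sets meet the same two blocks, so the pinned beliefs violate AGM-consistency.

*(b)* Players 1 and 2 simultaneously choose out (payoff $1$), $a$, or $b$ (payoff $0$). If neither stays out, player 3 moves without further information. She may pass for $0$, or name $x\in\{a,b\}$ for $1/3-\mathbf 1[\text{both chose }x]$.

Let $\sigma=(\text{out},\text{out},\text{pass})$. Passing is optimal exactly when $\mu(aa),\mu(bb)\ge1/3$. SE beliefs here are product distributions, so $\mu(aa)\mu(bb)\le1/16<1/9$. Thus $\sigma$ is not an SE profile.

Take one profile in which both players give $(a,b)$ the probabilities $(\delta,\delta^2)$, and another with these probabilities reversed. In both, player 3 makes each mistake with probability $\delta$. For any $w$, choose frequencies that equalize the two weights at player 3's information set. The pooled belief tends to $\mu(aa)=\mu(bb)=1/2$, so $\sigma$ is a $w$-limit. ∎

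### B.8 Proof of Theorem 5.7

*(a)* Given a fully mixed $\tau$, attach to each vertex $x$ an independent exponential clock of rate $\tau(x)$. This is the random-order representation of proportional choice [1]. The belief $\mu^\tau_y$ is the probability that $y$ rings before all its neighbors, and the vertices that do so form an independent set.

Hence $(\mu^\tau_y)_y$ lies in the convex hull of the indicator vectors of independent sets. So do pooled beliefs and their limits. If $\sigma$ is a uniform limit, Lemma 5.3(a) gives a point of this polytope with every coordinate at least $\theta$. Thus $\chi_f(F)\le1/\theta$.

Conversely, take a random independent set that contains each vertex with probability at least $\theta$. For each set $Y$ in its support, use a profile that gives probability $\delta$ to the vertices in $Y$ and $\delta^2$ to all other mistakes. Give it frequency $\Pr(Y)$. Under this profile, $\mu_y\to1$ for all $y\in Y$. The pooled beliefs converge to a limit with every $\mu_y\ge\theta$, and Lemma 5.3(b) applies.

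Deciding whether $\chi_f(F)$ is at most a given rational number is NP-hard [14].

*(b)* Player 1 stays out for payoff $1$ or makes one of three mistakes $a,b,c$. Nature shows player 2, uniformly at random, one of the two pairs that contain the mistake. Pin her belief at $1/2$ on $\{a,b\}$ and on $\{b,c\}$, and at certainty of $a$ on $\{a,c\}$. Make the game zero-sum.

Pool two equally frequent profiles that give $(a,b,c)$ the probabilities $(\delta,\delta^3,\delta^2)$ and $(\delta^2,\delta,\delta^3)$. The pooled beliefs tend to the pinned ones, so staying out and mixing equally is a uniform limit. AGM-consistency would require both $a\sim b\sim c$ and $a\prec c$. ∎

### B.9 Proof of Theorem 5.8

Number rock, paper, and scissors as $1,2,3$, and put
$$B=\begin{pmatrix}0&-1&1\\1&0&-2\\-1&2&0\end{pmatrix},\qquad p=\bigl(\tfrac12,\tfrac14,\tfrac14\bigr).$$
Then $B^\top=-B$ and $p^\top B=0$. Against a strategy $y$, action $i$ earns $(By)_i/2$ ex ante. The player's information set is reached with probability $1-y_1/2$, and all other plays pay zero. The believed utility of $i$ is therefore $(By)_i/(2-y_1)$.

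By symmetry, both players have the same iterates $x^t$. Since $(x^t)^\top Bx^t=0$, their cumulative regret vector is
$$Q^T=\sum_{t\le T}\omega_t\,Bx^t,\qquad\omega_t=\frac1{2-x^t_1}\quad(t\ge2).$$
The uniform initial beliefs give $Q^1=(0,-1,1)/3=Bx^1$, so $\omega_1=1$. Regret matching sets $x^t\propto(Q^{t-1})^+$.

*The iterates stay on the boundary.* Each increment is orthogonal to $(Q^{t-1})^+$. Hence $\langle(Q^{t-1})^+,Q^t\rangle=\|(Q^{t-1})^+\|^2$, and by induction every $Q^t$ has a positive entry. Since $p^\top Q^t=0$, it also has a negative entry. So $x^t$ has a zero coordinate for all $t\ge2$. The identity $p^\top Q^T=0$ and the regret-matching bound also give $\|Q^T\|=O(\sqrt T)$.

*The probability of rock fluctuates.* Let $\xi=x_1-\frac12$, and let $\mathbb E$ denote the $\omega$-weighted average over $2\le t\le T$. Because $(Bx)_2-(Bx)_3=4\xi$, we have $\mathbb E\xi=o(1)$. Define
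$$f(x)=\mathbf 1[x_2>0]\,(Bx)_2+\tfrac12(Bx)_1.$$
Convexity of the positive part gives
$$\omega_t\,\mathbf 1[x_2^t>0]\,(Bx^t)_2\le(Q^t_2)^+-(Q^{t-1}_2)^+.$$
Summing over $t$, and using $Q^T_1=O(\sqrt T)$, gives $\mathbb Ef\le o(1)$. On the boundary of the simplex there are three cases:

- If $x_2=0$, then $f=\frac14-\frac12\xi$.
- If $x_2>0$ and $x_3=0$, then $f=\frac14+\frac32\xi$.
- If $x_2>0$ and $x_1=0$, then $f=-x_3-\frac12\ge-\frac32$ and $\xi=-\frac12$.

In every case $f\ge\frac14-\frac72|\xi|$. Hence $\mathbb E|\xi|\ge\frac1{14}-o(1)$, and so $\mathbb E\xi^2\ge\frac1{196}-o(1)$.

*The average is biased.* Since $1/\omega_t=\frac32-\xi^t$, the unweighted average $\bar x$ satisfies
$$\bar x_1-\tfrac12=\frac{\mathbb E[(\frac32-\xi)\xi]}{\mathbb E[\frac32-\xi]}+o(1)=-\tfrac23\,\mathbb E\xi^2+o(1)\le-\tfrac1{294}+o(1).$$
Let $M=\max_i(B\bar x)_i$. Using $p^\top B\bar x=0$,
$$4\bigl(\tfrac12-\bar x_1\bigr)=(B\bar x)_3-(B\bar x)_2=2(B\bar x)_1+2(B\bar x)_3\le4M.$$
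Each player earns zero at $(\bar x,\bar x)$ and can earn $M/2\ge\frac1{588}-o(1)$ by deviating. ∎
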